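# Sharp Stability Bounds and Minimax Rates for the Latent Deformation Model on a Multidimensional Domain

Claude

*Autonomous unpublished manuscript*

## 1 Setup and Motivation

In the latent deformation model (LDM) of Carroll and Müller (2023), component $j$ of subject $i$ is

$$X_{ij}=A_{ij}\,(\lambda\circ\Psi_j\circ H_i),\qquad i=1,\dots,n,\quad j=1,\dots,p. \tag{1}$$

Removing the amplitudes $A_{ij}$ and the subject-level deformations $H_i$ leaves the tempos $\gamma_j=\lambda\circ\Psi_j$. These determine the latent function $\lambda$ up to warping. The remaining freedom is meant to be fixed by the standardization

$$\frac1p\sum_{j=1}^p\Psi_j^{-1}=\mathrm{id}. \tag{2}$$

Carroll (2026) estimates $\lambda$ by a Fréchet mean of estimated tempos $\hat\gamma_j$, recentered according to (2). That note considers real $C^2$ curves on $[0,1]$ with nondegenerate critical points, its assumption (L3), and Lipschitz $\Psi_j^{-1}$. It proves that the Fréchet mean estimator (FME), computed with tolerance $\rho$, satisfies

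$$\|\hat\lambda_F-\lambda\|_\infty\le C(\varepsilon+\rho),\qquad \varepsilon=\max_j\|\hat\gamma_j-\gamma_j\|_\infty. \tag{3}$$

Hence $\lambda$ is identified and inherits the convergence rate of the tempos. The bound rests on a cancellation: near a peak the warps are uncertain at order $\sqrt\varepsilon$, but this changes the values of $\lambda$ only at order $\varepsilon$.

Both (2) and the FME make sense for images, and averaging deformations is a standard way of centering an anatomical atlas (Guimond et al., 2000). We determine how far (3) extends to $\lambda:[0,1]^d\to\mathbb R^k$, for $p\ge2$ components and for latent functions and deformations of integer smoothness $s\ge2$.

- For $k\ge d$, under a generic condition that reduces to (L3) for real curves, we find the exact order of the best possible deterministic bound. It is linear when $d=1$, and also when $D\lambda$ is everywhere injective, which is generic for $k\ge2d$.
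- The cancellation fails if some deformation tilts the kernel of $D\lambda$. The best possible bound is then of order $\varepsilon^{s/(s+1)}$. If the singularities are of fold type, the FME has worst-case error of exact order $\varepsilon^{1/2}$, so it is not optimal. Both statements hold on a nonempty open set of models whenever $2\le d\le k<2d$.
- For $k<d$, one curved regular level set destroys identification, whatever the deformations are. This covers every scalar image with a nondegenerate interior peak.
- For $k\ge d\ge2$ and tempos observed in white noise of level $M^{-1/2}$, the uniform minimax rate for $\lambda$ over large enough classes of nondegenerate models is $(\log M/M)^{s/(2s+d+2)}$. The tempos can be estimated at the faster rate $(\log M/M)^{s/(2s+d)}$.

The other work on the LDM that we know of, including Arribas-Gil and López-Pintado (2026), concerns an interval. So do the identifiability theorem of Chakraborty and Panaretos (2021) and the minimax theory for shifted curves of Bigot and Gendre (2013). Bigot and Charlier (2011) treat Fréchet means of images, but with finite-dimensional deformations, and their general results assume identifiability and quadratic separation. We are not aware of earlier sharp bounds for a centered image template under nonparametric deformations.

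Several ingredients are borrowed. That motion along level sets is invisible is the aperture problem of optical flow (Horn and Schunck, 1981). The threshold $k=2d$ is that of Whitney's (1936) immersion theorem. Measuring difficulty by a modulus of continuity follows Donoho and Liu (1991), and our reduction to relative warps follows Carroll (2026).

Section 2 sets up the model and the two error criteria. Section 3 gives the assumptions, the main idea and the results, which are proved in Section 4.

## 2 The Model and the Fréchet Mean Estimator on a Cube

Fix integers $p,s\ge2$ and $d,k\ge1$, and let $\mathcal T=[0,1]^d$. We write $|\cdot|$ for Euclidean and operator norms and $B(z,r)$ for closed balls. Put

$$\|f\|_\infty=\sup_{\mathcal T}|f|,\qquad \|f\|_{C^s}=\max_{0\le i\le s}\sup_{\mathbb R^d}|D^if|.$$

Let $\mathcal W$ be the group of homeomorphisms of $\mathbb R^d$ that equal the identity outside $\mathcal T$.

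A *model* $\theta=(\lambda,\Phi_1,\dots,\Phi_p)$ consists of a $C^s$ map $\lambda:\mathbb R^d\to\mathbb R^k$ of finite norm and $C^s$ diffeomorphisms $\Phi_j=\Psi_j^{-1}\in\mathcal W$ that satisfy (2). Let $\|\theta\|$ be the largest of the $C^s$ norms of $\lambda$, $\Phi_j-\mathrm{id}$ and $\Psi_j-\mathrm{id}$. For $R\ge1$ let $\Theta(R)=\{\theta:\|\theta\|\le R\}$. We do not impose $\|\lambda\|_\infty=1$. Our lower bounds compare $\lambda$ only with its own warps, so this normalization would not affect them.

The *optimal modulus* at $\theta$ is

$$\omega(\varepsilon)=\sup\big\{\|\tilde\lambda-\lambda\|_\infty:\ \tilde\theta\in\Theta(R),\ \max_j\|\tilde\gamma_j-\gamma_j\|_\infty\le\varepsilon\big\}.$$

Given the inputs $\tilde\gamma_j$, any procedure errs by at least $\|\tilde\lambda-\lambda\|_\infty/2$ at $\theta$ or at $\tilde\theta$. Conversely, if the inputs have error at most $\varepsilon$, then any model of $\Theta(R)$ that fits them within $\varepsilon$ has error at most $\omega(2\varepsilon)$.

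For the FME, let

$$d_{\mathcal W}(f,g)=\inf_{\varphi\in\mathcal W}\|f\circ\varphi-g\|_\infty,\qquad \hat V(\mu)=\frac1p\sum_{j=1}^p d_{\mathcal W}^2(\hat\gamma_j,\mu).$$

The three steps of Carroll (2026) become the following.

**Step 1.** (Template) Take a continuous $\hat\mu$ that minimizes $\hat V$ to within $\rho^2$.

**Step 2.** (Alignment) Take $\hat\varphi_j\in\mathcal W$ with $\|\hat\gamma_j\circ\hat\varphi_j-\hat\mu\|_\infty\le d_{\mathcal W}(\hat\gamma_j,\hat\mu)+\rho$.

**Step 3.** (Centering) With $\bar\varphi=p^{-1}\sum_j\hat\varphi_j$, put $\hat\lambda_F(t)=\hat\mu(x)$ for any $x$ such that $\bar\varphi(x)=t$.

The map $\bar\varphi:\mathcal T\to\mathcal T$ fixes the boundary and is therefore onto, although for $d\ge2$ it need not be injective. Let $\omega_F(\varepsilon)$ be the supremum of $\|\hat\lambda_F-\lambda\|_\infty$ over continuous inputs with error at most $\varepsilon$, tolerances $\rho\le\varepsilon$, and all admissible choices in Steps 1–3. In this notation, (3) gives $\omega_F(\varepsilon)=\mathcal O(\varepsilon)$ for $d=k=1$.

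## 3 Results

Let $\sigma(t)=\min_{|v|=1}|D\lambda(t)v|$, and call $z\in\mathcal T$ *singular* if $\sigma(z)=0$. We use two nondegeneracy conditions, each of which forces $k\ge d$.

**(N)** There is $b>0$ such that, for all $t\in\mathcal T$ and $0<w\le1$, some $t'\in B(t,w)$ has $\sigma(t')\ge bw$.

**(F)** At each singular point $z$, the kernel of $D\lambda(z)$ is a line $\mathbb Rv$, and $D^2\lambda(z)[v,v]$ is not in the range of $D\lambda(z)$.

Condition (F) is what we mean by singularities of fold type. It implies (N) by Lemma 2 below. For $d=k=1$, both conditions are equivalent to (L3).

The effect of centering is measured by

$$\Lambda(w)=\max_{1\le j\le p}\ \max_{t\in\mathcal T}\ \max_{|v|=1}\ \frac{|D\lambda(t)\,D\Phi_j(t)\,v|}{|D\lambda(t)\,v|+w},\qquad w>0. \tag{4}$$

We call $z\in\mathcal T$ a *shear point* if $D\lambda(z)v=0$ and $D\lambda(z)D\Phi_j(z)v\ne0$ for some $v$ and $j$. Shear points are interior, because $D\Phi_j=I$ on the boundary.

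**Main idea.** A small alignment error $u$ changes a tempo by about $D\lambda\,u$. After centering, it changes the latent function by about $p^{-1}D\lambda\,D\Phi_j\,u$. On an interval $D\Phi_j$ is a scalar, so the two effects are comparable. Now take $\lambda(x,y)=(x^2,y)$. Near $x=0$, a displacement of size $\sqrt\varepsilon$ in the $x$ direction changes the tempo only by $\mathcal O(\varepsilon)$. If $D\Phi_j$ tilts that direction, centering transfers the displacement to $y$, where it is fully visible. Smoothness of the warps limits the displacement to $\varepsilon^{s/(s+1)}$, but the FME does not use smoothness.

We start with two extensions of Lemma 1 of Carroll (2026). In both, $h\in\mathcal W$, $u=h-\mathrm{id}$ and $f=\lambda\circ h-\lambda$.

**Lemma 1** (Stability of smooth warps)**.** *Suppose that $\|\lambda\|_{C^s}\le R$, that (N) holds, and that $u$ is $C^s$ with $\|u\|_{C^s}\le R'$.*

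*(i) If $\|f\|_\infty\le\delta$, then $\|u\|_\infty\le C\delta^{s/(s+1)}$ and $\|D\lambda\,u\|_\infty\le C\delta$.*

*(ii) If $0<w\le1$ and $|\int_Bf|\le Kw^{s+d+1}$ for all balls $B$ of radius at most $w$, then $\|u\|_\infty\le Cw^s$.*

*The constants depend only on $R,R',b,d,k,s$ and, in (ii), on $K$.*

**Lemma 2** (Stability of arbitrary warps)**.** *Suppose that (F) holds. Then (N) holds, and $\|f\|_\infty\le\delta$ implies*

$$\|u\|_\infty^2\le C\delta\qquad\text{and}\qquad\|D\lambda\,u\|_\infty\le C\delta,$$

*where $C$ depends only on $\lambda$.*

In the next three statements, $\asymp$ refers to $\varepsilon\downarrow0$, with constants that may depend on $\theta$ and $R$.

**Theorem 1** (Optimal modulus)**.** *If $\|\theta\|<R$ and (N) holds, then*

$$\omega(\varepsilon)\asymp\varepsilon\,\Lambda\big(\varepsilon^{1/(s+1)}\big).$$

**Theorem 2** (Modulus of the FME)**.** *If (F) holds, then*

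$$\omega_F(\varepsilon)\asymp\varepsilon\,\Lambda\big(\varepsilon^{1/2}\big).$$

*The lower bound is attained with exact tempos and $\rho=\varepsilon$. It is also attained with $\rho=0$, by inputs that are bounded in $C^2$ and for which $\bar\varphi$ is invertible and the output is unique.*

**Corollary 1** (Criterion for linear stability)**.** *Suppose that $\|\theta\|<R$ and (N) holds.*

*(i) We have $\omega(\varepsilon)=\mathcal O(\varepsilon)$ if and only if, for some $C$,*

$$|D\lambda(t)D\Phi_j(t)v|\le C\,|D\lambda(t)v|\qquad\text{for all }t\in\mathcal T,\ v\in\mathbb R^d,\ j\le p. \tag{5}$$

*In that case $\omega(\varepsilon)\asymp\varepsilon$, and under (F) also $\omega_F(\varepsilon)\asymp\varepsilon$. Condition (5) holds if $d=1$ or if there are no singular points.*

*(ii) If there is a shear point, then $\omega(\varepsilon)\asymp\varepsilon^{s/(s+1)}$, and under (F), $\omega_F(\varepsilon)\asymp\varepsilon^{1/2}$.*

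The next result shows that case (ii) is not exceptional.

**Proposition 1** (Genericity)**.** *Let $k\ge d\ge2$.*

*(i) Let $\lambda_0\in C^\infty$. For almost every $k\times d$ matrix $A$, a map equal to $\lambda_0(t)+At$ near $\mathcal T$ satisfies (N), and its derivative is nowhere zero on $\mathcal T$. If $k\ge2d$, it has no singular points.*

*(ii) Let $z$ be an interior singular point with $D\lambda(z)\neq0$. Then $z$ is a shear point for a $C^s$-open and dense set of the deformations satisfying (2).*

*(iii) If $k<2d$, there is a nonempty $C^2$-open set of models that satisfy (F) and have a shear point.*

When $k=d$, an interior peak of any one channel is already a singular point. With fewer channels, the difficulty is present at $\varepsilon=0$.

**Theorem 3** (Loss of identification)**.** *Let $k<d$ and $\|\theta\|<R$. Suppose that, at some interior point $z$, the matrix $D\lambda(z)$ has rank $k$ and $D^2\lambda(z)$ does not vanish identically on its kernel. Then $\omega(0)>0$: two models in $\Theta(R)$ have the same tempos and different latent functions.*

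For $k=1<d$, the hypothesis holds at all points close to, but different from, a nondegenerate interior peak.

For an explicit instance, take $d=p=2$ and identify the plane with $\mathbb C$, with the origin at the center of $\mathcal T$. Let

$$\Phi_{1}(t)=(1+ i\beta(|t|))\,t,\qquad \Phi_{2}(t)=(1- i\beta(|t|))\,t,$$

where $\beta$ is smooth, constant near $0$, zero on $[1/2,\infty)$, and such that $r\sqrt{1+\beta(r)^2}$ has positive derivative. These deformations satisfy (2). For a strictly decreasing radial bump $\gamma$, the latent image $\lambda=\gamma\circ\Phi_1=\gamma\circ\Phi_2$ depends on $\beta$, while both tempos always equal $\gamma$.

Finally, we ask whether random errors are more benign than worst-case errors. Consider the observations

$$dY_j(t)=\gamma_j(t)\,dt+M^{-1/2}\,dW_j(t),\qquad t\in\mathcal T,\quad j=1,\dots,p, \tag{6}$$

with independent standard $\mathbb R^k$-valued white noises. This is the white noise idealization of (1) with known subject-level effects, where $M$ stands for $n$ times the number of grid points. It isolates the passage from the tempos to $\lambda$. We do not determine the rate when the $H_i$ are unknown.

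Let $\Theta(R,b)$ consist of the models in $\Theta(R)$ that satisfy (N) with constant $b$.

**Theorem 4** (Minimax rate)**.** *Let $k\ge d\ge2$, with $R$ sufficiently large and $b>0$ sufficiently small. In model (6), as $M\to\infty$,*

$$\inf_{\hat\lambda}\ \sup_{\theta\in\Theta(R,b)}E_\theta\|\hat\lambda-\lambda\|_\infty\asymp\Big(\frac{\log M}{M}\Big)^{s/(2s+d+2)}.$$

*Moreover, the minimax risk over any fixed $C^s$-neighborhood of a model with a shear point is at least of order $M^{-s/(2s+d+2)}$.*

Standard smoothing estimates each tempo at the rate $(\log M/M)^{s/(2s+d)}$ (cf. Stone, 1982). For twice differentiable planar images with at least two channels, the exponent is therefore $1/3$ for the tempos and $1/4$ for the latent image.

## 4 Proofs

Constants $c,C>0$ may change from line to line. We repeatedly use the following inequality: for a $C^s$ function $g$ and $L\ge1$,

$$\sup_{B(z,Lr)}|g|\le C_L\Big\{r^{-d}\sup_{B\subset B(z,r)}\Big|\int_Bg\Big|+r^s\|g\|_{C^s}\Big\}, \tag{7}$$

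where $B$ ranges over balls. For polynomials of degree less than $s$, it holds without the last term, by scaling and equivalence of norms. The general case follows by subtracting the Taylor polynomial of $g$ at $z$.

**Proof of Lemma 1.** Put $U=\|u\|_\infty\le\sqrt d$. Both $u$ and $f$ vanish outside $\mathcal T$, and Taylor's theorem gives

$$|f-D\lambda\,u|\le R|u|^2/2. \tag{8}$$

*Step (a): an interpolation inequality.* Let $[f]_w$ be the supremum of $w^{-d}|\int_Bf|$ over balls of radius at most $w$. We claim that

$$U\le C\big\{w^{-1}([f]_w+U^2)+w^s\big\},\qquad 0<w\le1. \tag{9}$$

Fix $t\in\mathcal T$ and take $t'$ from (N). The matrix $D\lambda(t')$ has a left inverse $G$ of norm at most $1/(bw)$. Let $r=\tau w$ with $0<\tau\le1$. On $B(t',r)$ we have $|D\lambda-D\lambda(t')|\le Rr$, so (8) gives

$$|Gf-u|\le (R\tau/b)\,|u|+RU^2/(bw).$$

With $V_d$ the volume of the unit ball, every ball $B\subset B(t',r)$ therefore satisfies

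$$r^{-d}\Big|\int_Bu\Big|\le\frac{\tau^{-d}[f]_w+V_dRU^2}{bw}+\frac{V_dR\tau}{b}\sup_{B(t',r)}|u|.$$

Fix $\tau$ so that $C_1V_dR\tau/b\le1/2$. Applying (7) with $L=1$ and absorbing the last term bounds $\sup_{B(t',r)}|u|$ by the right side of (9). A second application, with $L=1/\tau$, extends this bound to $t$.

*Step (b): $U\to0$ as $\|f\|_\infty\to0$, uniformly in $\lambda$ and $h$.* Otherwise the Arzelà–Ascoli theorem yields a limit pair $(\lambda,u)$ with the following properties. The derivative $D\lambda$ is $R$-Lipschitz and (N) holds. The function $u$ is $C^1$, vanishes outside $\mathcal T$, and is not identically zero. Finally, $\lambda(t+u(t))=\lambda(t)$. By (8),

$$\sigma\le R|u|/2\qquad\text{wherever }u\ne0.$$

The set $S=\{u=0,\ Du=0\}$ is closed and nonempty. Given $z\in S$, choose a ball around $z$ on which $|Du|\le b/(2R)$. Suppose that $u(t)\neq0$ for some $t$ close enough to $z$, and put $w=R|u(t)|/b$. Then $t\in\mathcal T$, $w\le1$, and $B(t,w)$ lies in the chosen ball. On $B(t,w)$ we get $|u(t)|/2\le|u|\le3|u(t)|/2$, and hence $\sigma\le3bw/4$. This contradicts (N).

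Thus $u=0$ near $z$, and $S$ is open. It follows that $S=\mathbb R^d$, a contradiction.

*Step (c): conclusion.* Since $U\le\sqrt d$, it suffices to treat small $\delta$ in (i) and small $w$ in (ii).

For (i), we may assume $U>0$, and $U$ is small by Step (b). Taking $w=(\delta+U^2)^{1/(s+1)}$ in (9) gives

$$U\le C\delta^{s/(s+1)}+CU^{4/3}.$$

The last term can be absorbed. In particular $U^2\le C\delta$, and (8) gives the second bound.

For (ii), $\|f\|_{C^s}\le C$, so (7) gives $\|f\|_\infty\le Cw^s$. Part (i) then yields $U\le Cw^{s^2/(s+1)}\le Cw^{4/3}$. Now (9) gives $U\le Cw^s+Cw^{1/3}U$, and again the last term can be absorbed. □

**Proof of Lemma 2.** *Step (a): local structure.* Near a nonsingular point, $\lambda$ is a bi-Lipschitz embedding. Let $z$ be singular, with unit kernel vector $v$. Choose a linear map $P:\mathbb R^k\to\mathbb R^{d-1}$ that is injective on the range of $D\lambda(z)$. Choose a linear functional $\ell$ that vanishes on this range and is positive at $D^2\lambda(z)[v,v]$.

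The Jacobian determinant $J$ of $(\ell\lambda,P\lambda)$ satisfies $|J|\le C\sigma$ and $DJ(z)v\neq0$. So for $t$ near $z$ and small $w$, we have $\sigma\ge cw$ at $t$ or at $t+wv$. By compactness, (N) holds for small $w$. Decreasing $b$ extends it to all $w\le1$.

Use the $C^2$ coordinates $x=v\cdot(t-z)$ and $y=P(\lambda(t)-\lambda(z))$ near $z$, and write $\psi(x,y)=\ell\lambda(t)$. Then $\psi_x(0,0)=0$ and $\psi_{xx}(0,0)>0$. Choose a box $\{|x|\le3r,\ |y|\le2r'\}$ on which $\psi_{xx}\ge c$ and on which the minimizer $x_0(y)$ of $\psi(\cdot,y)$ lies in $(-r,r)$.

Each fiber of $\lambda$ meets this box in at most two points. By compactness, the fibers of $\lambda|_{\mathcal T}$ have at most $N$ points, for some finite $N$.

*Step (b): $\|u\|_\infty\to0$ as $\delta\to0$.* Let $h_n\in\mathcal W$ satisfy $\|\lambda\circ h_n-\lambda\|_\infty\to0$. The sequence is equicontinuous. Otherwise, along a subsequence, segments shrinking to a point would have images with diameters bounded away from zero. A Hausdorff limit of these images would be a nontrivial connected subset of a finite fiber.

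The same argument applies to $h_n^{-1}$. Every subsequence therefore has a further subsequence that converges uniformly to some $h\in\mathcal W$ with $\lambda\circ h=\lambda$. This $h$ permutes each fiber, so its $N!$-th iterate is the identity. Newman's (1931) theorem states that a periodic homeomorphism of a connected manifold that fixes a nonempty open set pointwise is the identity. Hence $h=\mathrm{id}$.

*Step (c): the bounds.* It suffices to treat small $\delta$. By Step (b), $|u|\le C\delta$ near each nonsingular point. Near a singular point, $h$ maps the smaller box $\{|x|\le2r,\ |y|\le r'\}$ into the larger one. Write this map as $(x,y)\mapsto(x',y')$. We have $|x'-x|<r$ and $|y'-y|\le C\delta$.

Fix $y$ and put $G(x)=\psi(x,y)-\psi(x_0,y)$. Then $|G(x')-G(x)|\le C_0\delta$ for a constant $C_0$. If $G(x)\le C_0\delta$, both $x$ and $x'$ are within $C\sqrt\delta$ of $x_0$.

Suppose instead that $G(x)>C_0\delta$ and, say, $x>x_0$. Then $G>C_0\delta$ on $[x,2r]$, so the continuous function $x'-x_0$ has no zero on that interval. It is positive at $2r$, so $x$ and $x'$ lie on the same side of $x_0$. Strong convexity now gives

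$$c\,(x'-x)^2/2\le|G(x')-G(x)|\le C_0\delta.$$

A finite cover yields $\|u\|_\infty^2\le C\delta$, and (8) gives the other bound. □

The proofs of the theorems share an estimate and a construction.

**The centering estimate.** Suppose that $\varphi_j\in\mathcal W$ and $\|\gamma_j\circ\varphi_j-\mu\|_\infty\le\delta$ for all $j$. Put

$$g_j=\Psi_j\circ\varphi_j,\qquad h_j=g_j\circ g_1^{-1},\qquad u_j=h_j-\mathrm{id}.$$

Then $\|\lambda\circ h_j-\lambda\|_\infty\le2\delta$. For $x\in\mathcal T$ and $t=g_1(x)$, we have $|\mu(x)-\lambda(t)|\le\delta$, and by (2),

$$\bar\varphi(x)=t+\frac1p\sum_{j=1}^p\{\Phi_j(t+u_j(t))-\Phi_j(t)\}.$$

Taylor expansion and (4) give, for every $w>0$,

$$\|\mu-\lambda\circ\bar\varphi\|_\infty\le\delta+\max_j\|D\lambda\,D\Phi_j\,u_j\|_\infty+C\max_j\|u_j\|_\infty^2, \tag{10}$$

$$\|D\lambda\,D\Phi_j\,u_j\|_\infty\le\Lambda(w)\big(\|D\lambda\,u_j\|_\infty+w\|u_j\|_\infty\big). \tag{11}$$

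**The perturbation.** Fix $j$ and a $C^s$ diffeomorphism $h\in\mathcal W$ that is $C^1$-close to the identity. Then

$$\kappa=\mathrm{id}+p^{-1}(\Phi_j\circ h-\Phi_j)$$

is also $C^1$-close to the identity, and so is a diffeomorphism in $\mathcal W$. Define

$$\tilde\lambda=\lambda\circ\kappa^{-1},\qquad\tilde\Phi_j=\Phi_j\circ h\circ\kappa^{-1},\qquad\tilde\Phi_i=\Phi_i\circ\kappa^{-1}\quad(i\ne j). \tag{12}$$

This model $\tilde\theta$ satisfies (2). Only the $j$th tempo changes, and it becomes $\tilde\gamma_j=\lambda\circ h^{-1}\circ\Psi_j$. Hence

$$\|\tilde\gamma_j-\gamma_j\|_\infty=\|\lambda\circ h-\lambda\|_\infty,\qquad\|\tilde\lambda-\lambda\|_\infty=\|\lambda\circ\kappa-\lambda\|_\infty.$$

By continuity of composition and inversion, $\tilde\theta\to\theta$ in $C^s$ when $h\to\mathrm{id}$ in $C^s$.

We mostly use the following $h$. Let $\phi$ be smooth and supported in the open unit ball, with $0\le\phi\le1=\phi(0)$. Take $q\in\{1,s\}$, a ball $B(z,w)\subset\mathcal T$, a unit vector $v$ and a small constant $a>0$. Set

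$$h(t)=t+\alpha\,\phi\Big(\frac{t-z}{w}\Big)v,\qquad\alpha=\frac{a\,w^{q+1}}{|D\lambda(z)v|+w}\le aw^q. \tag{13}$$

Then $\|h-\mathrm{id}\|_{C^q}\le Ca$, and $h$ preserves $B(z,w)$. On that ball, $|D\lambda\,v|\le|D\lambda(z)v|+Rw$, for any $R\ge\max\{1,\|\theta\|\}$. Also

$$\kappa(z)=z+\alpha p^{-1}D\Phi_j(z)v+\mathcal O(\alpha^2),\qquad\alpha^2\le a^2w^{q+1}.$$

Writing $Q$ for the ratio in (4) at $(j,z,v)$, we obtain

$$\|\tilde\gamma_j-\gamma_j\|_\infty\le Raw^{q+1},\qquad\|\tilde\lambda-\lambda\|_\infty\ge aw^{q+1}(Q/p-Ca), \tag{14}$$

with $C$ independent of $a$, $w$, $z$ and $v$.

**Proof of Theorem 1.** *Step (a): placing the perturbation.* We show that for every small $w$ there is a triple $(j,z,v)$ with

$$B(z,w)\subset\mathcal T,\qquad Q\ge\max\{1/2,\ \Lambda(w)/(2R^2)\}. \tag{15}$$

If $B(z,w)\not\subset\mathcal T$, then $|D\Phi_j(z)-I|\le Rw$, so the ratio in (4) is at most $R^2$. When $\Lambda(w)>R^2$, a maximizing triple therefore satisfies (15).

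Otherwise, use a fixed interior $z$ and a unit vector $v$ with $D\lambda(z)v\neq0$, which exist by (N). The matrices $D\Phi_j(z)$ average to $I$, so $|D\lambda(z)D\Phi_j(z)v|\ge|D\lambda(z)v|$ for some $j$. Then $Q\ge1/2$ for small $w$, which gives (15). In particular, $\Lambda(w)\ge1/2$ for all small $w$.

*Step (b): lower bound.* Apply (12)–(15) with $q=s$ and $w=\varepsilon^{1/(s+1)}$. For a small enough fixed $a$, the model $\tilde\theta$ lies in $\Theta(R)$, its tempos are within $\varepsilon$ of those of $\theta$, and $\|\tilde\lambda-\lambda\|_\infty\ge c\,\varepsilon\Lambda(w)$.

*Step (c): upper bound.* Let $\tilde\theta$ be any competitor in the definition of $\omega(\varepsilon)$. Use the centering estimate with $\mu=\tilde\lambda$, $\varphi_j=\tilde\Phi_j$ and $\delta=\varepsilon$, so that $\bar\varphi=\mathrm{id}$. The $u_j$ are bounded in $C^s$ in terms of $R$. With $w$ as in Step (b), Lemma 1(i) gives

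$$\|D\lambda\,u_j\|_\infty+w\|u_j\|_\infty+\|u_j\|_\infty^2\le C\varepsilon. \tag{16}$$

By (10) and (11), $\|\tilde\lambda-\lambda\|_\infty\le C\varepsilon\Lambda(w)$. □

**Proof of Theorem 2.** Let $w=\sqrt\varepsilon$. As in Carroll (2026), $\hat V(\lambda)\le\varepsilon^2$ implies $d_{\mathcal W}(\hat\gamma_j,\hat\mu)\le\sqrt p\,(\varepsilon+\rho)$. Hence

$$\|\gamma_j\circ\hat\varphi_j-\hat\mu\|_\infty\le(1+\sqrt p)(\varepsilon+\rho)\le C\varepsilon.$$

Lemma 2 gives (16) for this $w$, and (10) and (11) prove the upper bound.

For the lower bound, apply (12)–(15) with $q=1$ and a small fixed $a$. Then $\|\lambda\circ h-\lambda\|_\infty\le\varepsilon$ and $\|\tilde\lambda-\lambda\|_\infty\ge c\,\varepsilon\Lambda(w)$. The choices

$$\hat\mu=\lambda,\qquad\hat\varphi_j=\Phi_j\circ h,\qquad\hat\varphi_i=\Phi_i\quad(i\ne j)$$

give $\bar\varphi=\kappa$ and $\hat\lambda_F=\tilde\lambda$. They are admissible for the inputs $\gamma_1,\dots,\gamma_p$ with $\rho=\varepsilon$, and for the inputs $\tilde\gamma_1,\dots,\tilde\gamma_p$ with $\rho=0$.

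In the second case the output is unique. Indeed, (F) is invariant under $C^2$ changes of variable, so it holds for $\tilde\lambda$. Lemma 2 with $\delta=0$, applied to $\tilde\theta$, forces all relative warps $h_i$ to be the identity. Every admissible choice thus has $\hat\varphi_i=\tilde\Phi_i\circ g$, $\bar\varphi=g$ and $\hat\mu=\tilde\lambda\circ g$ for a single $g\in\mathcal W$.

It remains to bound the inputs in $C^2$. We have $h^{-1}=\mathrm{id}+\xi v$ for a scalar function $\xi$ supported in $B(z,w)$, with $|D^2\xi|\le C\alpha/w^2$. Therefore

$$|D^2(\lambda\circ h^{-1})|\le C+C(|D\lambda(z)v|+w)\,\alpha/w^2\le C.\qquad\square$$

**Proof of Corollary 1.** Letting $w\downarrow0$ in (4) shows that $\Lambda$ is bounded exactly when (5) holds. If $d=1$, then (2) gives $0<\Phi_j'\le p$, which implies (5). If there are no singular points, (5) follows from compactness. We always have $\Lambda(w)\le C/w$, and a shear point gives $\Lambda(w)\ge c/w$. Now apply Theorems 1 and 2, together with $\Lambda(w)\ge1/2$ for small $w$. □

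In the examples below, $(x,y)\in\mathbb R\times\mathbb R^{d-1}$ are coordinates with origin at the center of $\mathcal T$, and $\mathbf e_1,\mathbf e_2$ are the first two basis vectors. We use the deformations

$$\Phi_1=\mathrm{id}+\zeta,\qquad\Phi_2=\mathrm{id}-\zeta,\qquad\Phi_j=\mathrm{id}\quad(j\ge3). \tag{17}$$

Here $\zeta$ is smooth and supported in the interior of $\mathcal T$, with $|D\zeta|\le1/2$, and $\zeta(x,y)=\beta x\,\mathbf e_2$ near the origin for a constant $\beta>0$.

**Proof of Proposition 1.** (i) The $k\times d$ matrices with kernel of dimension $i$ form a manifold of codimension $i(k-d+i)$. By the parametric transversality theorem (Golubitsky and Guillemin, 1973), $D\lambda_0+A$ is transverse to all these manifolds for almost every $A$. It therefore avoids those of codimension greater than $d$. These include $i=d$ always, and all $i\ge1$ when $k\ge2d$.

To verify (N), let $z$ be singular with kernel of dimension $i$. In suitable linear coordinates, $D\lambda$ has blocks $G_{11},G_{12},G_{21},G_{22}$, where $G_{11}$ is square of order $d-i$ and invertible near $z$. The Schur complement

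$$S=G_{22}-G_{21}G_{11}^{-1}G_{12}$$

vanishes at $z$, and transversality says that $S$ is a submersion there. Block elimination shows that near $z$, $\sigma(t)$ is at least a constant times the least singular value of $S(t)$.

For $t$ near $z$ and small $w$, the set $S(B(t,w))$ contains all matrices within $cw$ of $S(t)$. One such matrix is obtained by increasing every singular value of $S(t)$ by $cw$. This proves (N) locally, and compactness completes the argument.

(ii) Openness is immediate. If $z$ is not a shear point, choose a nonzero kernel vector $v$ and a smooth $\zeta$, supported in the interior, with $D\lambda(z)D\zeta(z)v\neq0$. Replacing $(\Phi_1,\Phi_2)$ by $(\Phi_1+\tau\zeta,\Phi_2-\tau\zeta)$ makes $z$ a shear point for every small $\tau\ne0$.

(iii) Use (17) and, near $\mathcal T$,

$$\lambda(x,y)=(x^2,xy_1,\dots,xy_{k-d},y).$$

This map satisfies (F), and the origin is a shear point with $v=\mathbf e_1$. The Schur complement is $(2x,y_1,\dots,y_{k-d})$, which is a submersion. Under a $C^2$-small perturbation it still has a zero near the origin. The kernel there is close to $\mathbb R\mathbf e_1$, so the shear point persists.

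Condition (F) says that, for each singular $z$ and unit kernel vector $v$, the map $(v',\tau)\mapsto D\lambda(z)v'+\tau D^2\lambda(z)[v,v]$ is injective on $v^\perp\times\mathbb R$. By compactness, this also persists. □

**Proof of Theorem 3.** Suppose that $\omega(0)=0$. Write $\mathcal K=\ker D\lambda(z)$ and $G_j=D\Phi_j(z)$. The submersion theorem gives a $C^s$ chart $\chi$ around $z$, inside $\mathcal T$, with $\chi(0,0)=z$ and

$$\lambda(\chi(x,y))=\lambda(z)+y,\qquad (x,y)\in\mathbb R^{d-k}\times\mathbb R^k\text{ near }0.$$

Let $\phi$ be a smooth cutoff in this chart, equal to one near the origin. For small $\xi\in\mathbb R^{d-k}$, the map $(x,y)\mapsto(x+\phi(x,y)\xi,\,y)$ defines $h_\xi\in\mathcal W$. It satisfies $\lambda\circ h_\xi=\lambda$, and $h_\xi\to\mathrm{id}$ in $C^s$ as $\xi\to0$.

The model (12) built from $h_\xi$ lies in $\Theta(R)$ and has the same tempos as $\theta$. Hence $\lambda\circ\kappa=\lambda$. Evaluating this at $\chi(x,0)$ with $\xi=x'-x$ gives, for all $x,x'$ near zero,

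$$\lambda\Big(\chi(x,0)+\tfrac1p\big\{\Phi_j(\chi(x',0))-\Phi_j(\chi(x,0))\big\}\Big)=\lambda(z).$$

Differentiating in $x'$ at the origin gives $G_j\mathcal K\subset\mathcal K$, and equality holds because $G_j$ is invertible. The mixed derivative in $x$ and $x'$ gives

$$D^2\lambda(z)\big[(I-G_j/p)v,\ G_jv'\big]=0,\qquad v,v'\in\mathcal K.$$

Since $G_j\mathcal K=\mathcal K$, we may replace $G_jv'$ by $v'$. Averaging over $j$ and using (2) then yields $(1-1/p)\,D^2\lambda(z)[v,v']=0$ on $\mathcal K\times\mathcal K$, contrary to the hypothesis. □

**Proof of Theorem 4.** Let $w=(\log M/M)^{1/(2s+d+2)}$.

*Step (a): lower bounds.* Let $\theta_0$ have the deformations (17) and a latent function equal to $(x^2,y,0,\dots,0)$ near $\mathcal T$. It satisfies (F), and hence (N) with some constant $b_0$. Take $R>\|\theta_0\|$ and $b\le b_0/4$.

All points $(0,y)$ near the origin are shear points, with $j=1$, $v=\mathbf e_1$ and $Q=\beta/w$. Choose $J\asymp1/w$ of them so that the balls $B(z_l,w)$ are disjoint. Construct $\theta_1,\dots,\theta_J$ by (12) and (13) with $q=s$.

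For small $a$, these models lie in $\Theta(R)$ and the maps $\kappa^{\pm1}$ are $2$-Lipschitz. Applying (N) for $\lambda_0$ at $\kappa^{-1}(t)$ with radius $w'/2$, for any $w'\le1$, shows that they satisfy (N) with constant $b_0/4$.

Each $\lambda_l$ differs from $\lambda_0$ only on $B(z_l,w)$. By (14), the latent functions $\lambda_0,\dots,\lambda_J$ are therefore pairwise at least $caw^s$ apart. The tempos of $\theta_l$ and $\theta_0$ differ by at most $Raw^{s+1}$, on a set of volume $\mathcal O(w^d)$. Thus, for small $a$,

$$\mathrm{KL}(P_{\theta_l},P_{\theta_0})\le Ca^2Mw^{2s+d+2}=Ca^2\log M\le\tfrac1{10}\log J.$$

Under this condition, Fano's method (Tsybakov, 2009, Theorem 2.5) bounds the minimax risk below by a constant times the separation, which is of order $w^s$.

For the local statement, use a single perturbation at the given shear point, with $w=M^{-1/(2s+d+2)}$. For small $a$ it lies in the given neighborhood, the divergence is at most $1/2$, and the separation is of order $w^s$. Pinsker's inequality and the two-point argument give the claim.

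*Step (b): a finite family of test sets.* Let $\mathcal X$ be the set of $C^2$ diffeomorphisms $\chi\in\mathcal W$ with $\|\chi^{\pm1}-\mathrm{id}\|_{C^2}\le L_0$. We choose $L_0$ so that $\mathcal X$ contains all compositions of three deformations, or inverse deformations, of models in $\Theta(R)$.

For a large constant $L$, let $\mathcal E$ consist of the sets $\mathcal T\cap(x+A\,B(0,r))$ with

$$x\in w^2\mathbb Z^d,\quad|x|\le L,\qquad A\in w\mathbb Z^{d\times d},\quad|A|\le L,\qquad r\in w^2\mathbb Z\cap[0,w].$$

The number of these sets is polynomial in $M$, and each has volume at most $Cw^d$. We claim that for $\chi\in\mathcal X$ and any ball $B=B(z,r)$ with $r\le w$ that meets $\mathcal T$, some $E\in\mathcal E$ satisfies

$$\mathrm{vol}\big(E\,\triangle\,(\mathcal T\cap\chi(B))\big)\le Cw^{d+1}. \tag{18}$$

To see this, round $\chi(z)$, $D\chi(z)$ and $r$ to the three grids, and put $T(t)=x+A(t-z)$. Then $|\chi-T|\le Cw^2$ on $B(z,w)$. For small $w$, both $\chi^{-1}$ and $T^{-1}$ are $C$-Lipschitz, so

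$$T\big(B(z,r-Cw^2)\big)\subset\chi(B)\subset T\big(B(z,r+Cw^2)\big),$$

where a ball of negative radius is empty. The rounded ellipsoid lies between the same two sets, whose volumes differ by at most $Cw^{d+1}$. This proves (18).

*Step (c): the estimator.* Choose $\tilde\theta\in\Theta(R)$ to minimize

$$\max_j\max_{E\in\mathcal E}\Big|Y_j(E)-\int_E\tilde\gamma_j\Big|$$

to within $w^{s+d+1}$, and output $\tilde\lambda$. This can be done measurably by searching a countable set of models whose tempos are uniformly dense among those of $\Theta(R)$.

By a Gaussian union bound, with probability at least $1-1/M$ the criterion at the true model is at most $C(w^d\log M/M)^{1/2}=Cw^{s+d+1}$. We work on this event and put $\Delta_j=\tilde\gamma_j-\gamma_j$. By (18), for $\chi$ and $B$ as above,

$$\Big|\int_{\mathcal T\cap\chi(B)}\Delta_j\Big|\le Cw^{s+d+1}+Cw^{d+1}\|\Delta_j\|_\infty. \tag{19}$$

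Every point of $\mathcal T$ is within $\sqrt d\,w$ of the center of a ball of radius $w$ contained in $\mathcal T$. So (7), together with (19) for $\chi=\mathrm{id}$, gives $\|\Delta_j\|_\infty\le Cw^s+Cw\|\Delta_j\|_\infty$. Hence $\|\Delta_j\|_\infty\le Cw^s$ for large $M$.

The Jacobian determinant of $\chi^{-1}$ is bounded and varies by $\mathcal O(w)$ on $\chi(B)$. A change of variables and (19) therefore give

$$\Big|\int_{\mathcal T\cap B}\Delta_j\circ\chi\Big|\le Cw^{s+d+1}. \tag{20}$$

*Step (d): from local averages to the latent function.* Use the centering estimate with $\mu=\tilde\lambda$, $\varphi_j=\tilde\Phi_j$ and $\delta=Cw^s$. The maps $\chi_j=\tilde\Phi_j\circ g_1^{-1}=\tilde\Phi_j\circ\tilde\Psi_1\circ\Phi_1$ belong to $\mathcal X$, and on $\mathcal T$,

$$\lambda\circ h_j-\lambda=\Delta_1\circ\chi_1-\Delta_j\circ\chi_j.$$

The left side vanishes outside $\mathcal T$. By (20) and Lemma 1(ii), $\|u_j\|_\infty\le Cw^s$. Then (10) gives $\|\tilde\lambda-\lambda\|_\infty\le Cw^s$, uniformly over $\Theta(R,b)$. The complementary event contributes at most $2R/M$ to the risk. □

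**Remark** (Theorem 2 needs more than (N))**.** Let $k=d\ge2$. Use (17) and, near $\mathcal T$,

$$\lambda(x,y)=(x^{d+1}+y_1x+\dots+y_{d-1}x^{d-1},\ y).$$

The derivative of $\det D\lambda$ in $y_1$ equals one, so (N) holds. The origin is a shear point, so $\omega(\varepsilon)\asymp\varepsilon^{s/(s+1)}$.

Put $\nu=\varepsilon^{1/(d+1)}$ and $h(x,y)=(x+a\nu\,\phi(x/\nu,y/\varepsilon),\,y)$, with $\phi$ as in (13). For small $a$, the first coordinate is increasing in $x$, so $h\in\mathcal W$. Since $|\partial_x\lambda|\le C\nu^d$ on the perturbed region, $\|\lambda\circ h-\lambda\|_\infty\le\varepsilon$.

The choices made in the proof of Theorem 2, with $j=1$, are again admissible. They give $|\hat\mu(0)-\lambda(\bar\varphi(0))|\ge a\beta\nu/p$, and hence $\omega_F(\varepsilon)\ge c\,\varepsilon^{1/(d+1)}$. Here $\bar\varphi$ need not be injective, and the bound refers to the worst admissible preimage in Step 3.
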